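# Backfitting for additive quantile models without pilot estimators or early stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Mammen and Park (2010) proved asymptotic normality of the ordinary and smooth backfitting estimators of additive conditional quantiles. They required a nearly rate-optimal pilot estimator and a carefully limited number of iterations, and they conjectured that neither is needed. We prove this conjecture for twice continuously differentiable conditional distributions. Smooth backfitting may start from any integrable functions, with arbitrary dependence on the data. Ordinary backfitting may start from any fixed bounded functions, or anywhere in a large class of data-dependent ones. After logarithmically many cycles, all later iterates satisfy one uniform Bahadur representation with remainder $n^{-1/2}(\log n)^2$. So does every minimizer of the smooth backfitting criterion. We also identify a leading-order term that is missing from the published bias formulas.

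## 1. Introduction

Additive models allow a function of several covariates to be estimated at a one-dimensional rate. Two iterative kernel methods are available for conditional means. One is ordinary backfitting, studied by Buja, Hastie and Tibshirani (1989) and Opsomer and Ruppert (1997). The other is the smooth backfitting of Mammen, Linton and Nielsen (1999), extended to generalized additive models by Yu, Park and Mammen (2008). In least squares smooth backfitting the starting value is immaterial, and one may iterate until convergence.

Less is known for conditional quantiles. Horowitz and Lee (2005), Kong, Linton and Xia (2010) and Cheng, De Gooijer and Zerom (2011) obtained limit distributions for estimators built on a series pilot or on marginal integration. Quantile backfitting appears in Fan and Gijbels (1996). Boente, Martínez and Salibián-Barrera (2017) studied Fisher consistency and algorithmic convergence for robust backfitting. The closest work is Lee, Mammen and Park (2010), henceforth LMP, with its correction of 2012; see also Lee, Mammen and Park (2014) for varying coefficient models. Theorem 2.2 of LMP gives a normal limit for both backfitting methods under two restrictions. The starting values must converge at almost the optimal rate. The algorithm must also stop after $C\log n$ cycles, with $C$ neither too small nor too large. LMP conjectured that both restrictions come only from their proof. We know of no later work that removes either of them.

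We remove both. The obstacle is that each update can multiply the distance between the quantile iteration and its linear approximation by a constant. For smooth backfitting we avoid this by controlling the empirical score over *all* additive functions at once. For ordinary backfitting we show that the roughness of the iterates contracts. The reason is that sampling noise keeps the derivative of the score away from zero at most points, which makes each update monotone on most short intervals.

Section 2 states the results. Section 3 shows that our count of cycles has the right order. The proofs are in Section 4.

## 2. Main results

Let $(X^i,Y^i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $X\in[0,1]^d$, $d\ge2$ is fixed, and
$$Y=m(X)+\varepsilon,\qquad m(x)=m_0+m_1(x_1)+\cdots+m_d(x_d).$$
We assume $P(\varepsilon\le0\mid X)=\alpha\in(0,1)$, and $\int m_jw_j=0$ for bounded probability densities $w_j$. Write $\tau_\alpha(e)=e\{\alpha-I(e<0)\}$. Let $K_j$ be a kernel with bandwidth $h_j$, and put $\mathbf K(x,z)=\prod_kK_k(x_k,z_k)$.

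Ordinary backfitting ($l=\mathrm{BF}$) updates the $j$th component by
$$\hat m_j(x_j)\in\arg\min_{\theta\in\mathbb R}\sum_{i=1}^n\tau_\alpha\Big(Y^i-\theta-\hat m_0-\sum_{k\ne j}\hat m_k(X^i_k)\Big)K_j(x_j,X^i_j).\tag{2.1}$$
Smooth backfitting ($l=\mathrm{SBF}$) uses
$$\hat m_j(x_j)\in\arg\min_{\theta\in\mathbb R}\sum_{i=1}^n\int\tau_\alpha\Big(Y^i-\theta-\hat m_0-\sum_{k\ne j}\hat m_k(x_k)\Big)\mathbf K(x,X^i)\,dx_{-j}.\tag{2.2}$$
The latter is componentwise minimization, over additive $g$, of
$$n^{-1}\sum_{i=1}^n\int\tau_\alpha(Y^i-g(x))\,\mathbf K(x,X^i)\,dx.\tag{2.3}$$

A *run* starts from functions $g_1,\dots,g_d$ and updates $j=1,\dots,d$ cyclically. Any measurable selection of minimizers is allowed. Between updates, arbitrary constants may be added to the intercept and to the components. We write $\hat m_j^{l,[t]}$ for the $j$th component after $t$ cycles, normalized by $\int\hat m_j^{l,[t]}w_j=0$. The initial error is
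$$A=\sum_{j=1}^d\int_0^1|g_j-m_j|.$$

The following conditions are used for both methods.

**(A1)** The density $f_X$ is continuous and positive on $[0,1]^d$. Each $m_j$ is twice continuously differentiable.

**(A2)** The function $G(e,x)=f_X(x)\{P(\varepsilon\le e\mid X=x)-\alpha\}$ has bounded continuous derivatives up to order two on $\mathbb R\times[0,1]^d$. The joint density $f_{\varepsilon,X}=\partial G/\partial e$ is positive at $e=0$.

**(A3)** For a constant $C_K\ge1$, the kernels are nonnegative, vanish for $|x-z|>C_Kh_j$, and satisfy
$$|\partial_x^iK_j(x,z)|\le C_Kh_j^{-1-i}\quad(i=0,1,2),\qquad\int_0^1K_j(x,z)\,dx=1,$$
and $\kappa_j(x):=\int_0^1K_j(x,z)\,dz\ge1/C_K$. In the *interior* $C_Kh_j\le x\le1-C_Kh_j$, we have $K_j(x,z)=h_j^{-1}K((x-z)/h_j)$, where $K$ is a density on $[-1,1]$ with mean zero and variance $\mu_2$.

**(A4)** Each $h_j$ is of exact order $h:=n^{-1/5}$.

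Condition (A2) is stronger than the conditions on the error density in LMP, which concern only a neighborhood of $e=0$. We use the global part because the iteration may start far from $m$. The derivative of the density at $e=0$ is needed to state the bias.

For smooth backfitting, we call every run with integrable starting values *admissible*. For ordinary backfitting, a run is admissible if its starting values lie in a nonrandom class $\mathcal G_n$ of measurable functions with the following properties. In both cases the starting values may depend on the data in any way.

**(A5)** The classes $\mathcal G_n$ are uniformly bounded, and $\mathcal G_n$ is covered by at most $\exp(n^{1/2})$ brackets of $L_1$-width $o(n^{-2/5})$.

**(A6)** Either $f_{\varepsilon,X}>0$ everywhere, or
$$\lim_{\iota\downarrow0}\limsup_{n\to\infty}\sup_{g\in\mathcal G_n}\sup_{|x-x'|\le\iota}|g(x)-g(x')|=0.$$

Neither condition involves closeness to $m_j$. Both hold for the zero function and for any bounded Lipschitz ball. If the error density is positive everywhere, they also hold for any fixed bounded measurable functions, and for any ball of functions of bounded variation.

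The pilot estimators of LMP are covered as well. They are uniformly consistent and lie within $o_P(n^{-2/5})$ of functions whose Lipschitz constant is a small power of $n$. With probability tending to one, they therefore belong to a class satisfying (A5) and (A6).

Our first result says that every admissible run approaches the truth and never leaves it again.

**Proposition 2.1.** *Assume (A1)–(A4), and for $l=\mathrm{BF}$ also (A5) and (A6). There are constants $C$ and $\rho<1$ such that, with probability tending to one, for all admissible runs and all $t\ge t_0:=C(1+A)$,*
$$\max_j\|\hat m_j^{l,[t]}-m_j\|_\infty\le C(\rho^{\,t-t_0}+n^{-1/14}).$$

To describe the iterates precisely, let
$$p(x)=f_{\varepsilon,X}(0,x),\qquad\dot p(x)=\partial_ef_{\varepsilon,X}(0,x),\qquad p_j=\int p\,dx_{-j},\qquad\Pi_ju=p_j^{-1}\int up\,dx_{-j}.$$
The stochastic term is a local version of the linear statistic of Bahadur (1966):
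$$\xi_j(x_j)=\frac1{n\kappa_j(x_j)p_j(x_j)}\sum_{i=1}^nK_j(x_j,X_j^i)\{\alpha-I(\varepsilon^i\le0)\}.$$
For the bias, put
$$a_j(x_j)=\frac{m_j'(x_j)}{\kappa_j(x_j)}\int_0^1(z-x_j)K_j(x_j,z)\,dz,$$
$$q_j(x)=\mu_2\Big\{\frac{m_j''(x_j)}2+m_j'(x_j)\frac{\partial p(x)/\partial x_j}{p(x)}-m_j'(x_j)^2\frac{\dot p(x)}{2p(x)}\Big\}.\tag{2.4}$$
The function $a_j$ is $O(h)$ and vanishes in the interior. Define
$$\psi_j^{\rm BF}=\Pi_j\Big(h_j^2q_j-\sum_{k\ne j}a_k\Big),\qquad\psi_j^{\rm SBF}=\Pi_j\sum_{k=1}^dh_k^2q_k.$$
Let $\beta^l=\sum_j\beta^l_j(x_j)$ be an additive function for which $\Pi_j\beta^l-\psi^l_j$ is constant for every $j$. By Lemma 4.1 it exists, and its components are unique up to constants. Set
$$\bar\beta_j^l=\beta_j^l-\int(a_j+\beta_j^l)w_j.$$

**Theorem 2.2.** *Under the assumptions of Proposition 2.1, there are a constant $C$ and nonrandom functions $b^l_{n,j}$ with the following property. With probability tending to one, simultaneously for all admissible runs, all $t\ge C(A+\log n)$ and all $j$,*
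$$\sup_{0\le x_j\le1}\big|\hat m_j^{l,[t]}(x_j)-m_j(x_j)-b^l_{n,j}(x_j)-\xi_j(x_j)\big|\le Cn^{-1/2}(\log n)^2.\tag{2.5}$$
*Here $b^l_{n,j}=a_j+O(h^2)$ uniformly on $[0,1]$, and $b^l_{n,j}=\bar\beta^l_j+o(h^2)$ uniformly in the interior.*

*Consequently, for any admissible run, any possibly random $t_n\ge C(A+\log n)$ and any $0<x_j<1$,*
$$\sqrt{nh_j}\,\big[\hat m_j^{l,[t_n]}(x_j)-m_j(x_j)-\bar\beta_j^l(x_j)\big]\to N\Big(0,\frac{\alpha(1-\alpha)f_{X_j}(x_j)}{p_j(x_j)^2}\int K^2\Big)$$
*in distribution.*

Since $t$ has no upper bound, the theorem applies to the estimator that smooth backfitting is meant to compute.

**Corollary 2.3.** *Assume (A1)–(A4). With probability tending to one, (2.3) attains its minimum over integrable additive functions, and every minimizer has a version that is a fixed point of (2.2). On the same event, the normalized components of every integrable fixed point satisfy (2.5).*

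The power $n^{-1/2}$ in (2.5) cannot be improved. The functions $\hat m_j^{l,[t]}$, $m_j$ and $b^l_{n,j}$ integrate to zero against $w_j$, while $\int\xi_jw_j$ has exact order $n^{-1/2}$.

The last term of (2.4) is absent from LMP and from their correction. In their Section 5.1, the kernel average of
$$I(\varepsilon^i+m_1(X_1^i)-m_1(x_1)\le0)-I(\varepsilon^i\le0)$$
is replaced by its linear part. The quadratic part of its mean has order $h^2$ and cannot be dropped. For a single covariate, this contribution is contained in the classical bias formulas of Bhattacharya and Gangopadhyay (1990) and Jones and Hall (1990).

As an example, take independent uniform covariates and an independent error $\varepsilon\sim N(-z_\alpha,1)$, where $z_\alpha$ is the standard normal $\alpha$-quantile. For both methods,
$$\bar\beta_j^l=\tfrac12\mu_2h_j^2\{m_j''+z_\alpha(m_j')^2\}+\text{constant}.$$
The earlier formulas lack $z_\alpha(m_j')^2$.

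For ordinary backfitting, we make no claim about data-dependent starting values outside (A5). We also do not claim that its iterates converge for fixed $n$. The theorem shows that their eventual fluctuations are statistically negligible.

## 3. Numerical implementation

Theorem 2.2 permits the usual implementation. One may start at zero, break ties arbitrarily, and use any data-driven stopping rule after $C(A+\log n)$ cycles. The next result shows that neither term in this count can be reduced in order.

Let $d=2$, $m=0$, $\alpha=1/2$ and $w_j=1$, and let $\varepsilon\sim N(0,1)$ be independent of $X$. Choose a smooth $\phi:[0,1]\to[-1,1]$ with $\int\phi=0$, equal to $-1$ on $J_-=[0,0.45]$ and to $1$ on $J_+=[0.55,1]$. Let $f_X(x)=1+\phi(x_1)\phi(x_2)/2$.

**Proposition 3.1.** *In this model, assume (A3) and (A4), and start smooth backfitting at $(0,A_0\phi)$. With probability tending to one, for all $A_0>0$ and $t\ge1$,*
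$$\|\hat m_2^{{\rm SBF},[t]}\|_\infty\ge A_0-2t.$$
*If $A_0=n^{-1/10}$, then on the same event $\|\hat m_2^{{\rm SBF},[t]}\|_\infty\ge5^{-t}n^{-1/10}-Cn^{-1/5}$.*

## 4. Proofs

### 4.1. Preliminaries

Put
$$\sigma=n^{-2/5},\qquad\gamma=n^{-1/2}\log n,\qquad N=\lceil n^{1/10}\rceil.$$
The constants $c,C>0$ and $\rho<1$ may change between occurrences, and $n$ is large. Norms refer to Lebesgue measure. We write $P_n$ and $P$ for sample and population means. "W.h.p." means on a single event whose probability tends to one. All $O$ and $o$ bounds are uniform over the functions and points concerned.

For an additive function $u$, let
$$Q_ju=u-\int u\,dx_{-j},\qquad[u]_j=\int|u|\,dx_{-j}.$$
Then $Q_ju$ is the sum of the centered components of $u$ other than the $j$th. Each centered component has $L_q$-norm at most $2\|u\|_q$.

The scores of BF and SBF are, respectively,
$$\hat S_j(x_j;u)=P_n\,K_j(x_j,X_j)\{I(Y\le(m+u)(x_j,X_{-j}))-\alpha\},$$
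$$\hat S_j(x_j;u)=P_n\int\mathbf K(x,X)\{I(Y\le(m+u)(x))-\alpha\}\,dx_{-j}.$$
They are nondecreasing in $u$. Replacing $P_n$ by $P$, with $u$ held fixed, gives
$$S_j(x_j;u)=\int K_j(x_j,z_j)\,G(m_j(x_j)-m_j(z_j)+u(x_j,z_{-j}),z)\,dz,$$
$$S_j(x_j;u)=\iint\mathbf K(x,z)\,G(m(x)-m(z)+u(x),z)\,dz\,dx_{-j}.$$
Write $\nu_j=\hat S_j-S_j$.

Let $j(s)\in\{1,\dots,d\}$ be the coordinate of the $s$th update. Let $u_s$ be the fitted sum minus $m$ immediately after that update, and put $u_0=\sum_j(g_j-m_j)$. We use two facts about a run. First, $u_s-u_{s-1}$ depends only on $x_{j(s)}$; we call any sequence of additive functions with this property *cyclic*. Second, for $j=j(s)$,
$$\hat S_j(x_j;u_s-\theta)\le0\le\hat S_j(x_j;u_s)\qquad\text{for all }x_j\text{ and all }\theta>0.\tag{4.1}$$

Put $\Psi(e,x)=G(e,x)\prod_k\kappa_k(x_k)$, and
$$S^0_j(x_j;u)=\int G(u(x),x)\,dx_{-j},\qquad D_j(x_j;u)=\int\Psi(u(x),x)\,dx_{-j}.$$
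Since $\kappa_k=1$ outside a set of measure $O(h)$, Taylor's formula gives, for every $u$,
$$|S_j-\kappa_jS_j^0|+|S_j-D_j|\le Ch.\tag{4.2}$$
For BF, we also have $|S_j-S_j^0|\le Ch^2$ in the interior, and
$$|S_j(\cdot\,;u)-S_j(\cdot\,;u')-\kappa_jp_j\Pi_j(u-u')|\le C(h+\|u\|_\infty+\|u'\|_\infty)[u-u']_j.\tag{4.3}$$
For SBF, (4.3) holds with $\|u-u'\|_\infty$ in place of $[u-u']_j$.

The first lemma is a form of the projection argument of Mammen, Linton and Nielsen (1999).

**Lemma 4.1.** *(i) There is $\lambda_0>0$ such that, for $q\in\{1,\infty\}$ and $e>0$, any cyclic sequence with $\|\Pi_{j(s)}\zeta_s\|_q\le e+\lambda_0\|\zeta_s\|_q<\infty$ for all $s\ge1$ satisfies*
$$\|\zeta_s\|_q\le C(\rho^s\|\zeta_0\|_q+e).$$

*(ii) Given bounded functions $\psi_j(x_j)$, there is a unique additive $\beta$ with $\int\beta_jp_j=0$ such that each $\Pi_j\beta-\psi_j$ is constant. These constants and $\|\beta_j-\psi_j\|_\infty$ are bounded by $C\max_k\|\psi_k\|_2$.*

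*Proof.* (i) The $\Pi_j$ are orthogonal projections for the norm $\|\cdot\|$ of $L_2(p)$. Let $T=(\mathrm{Id}-\Pi_d)\cdots(\mathrm{Id}-\Pi_1)$, and let $\zeta$ be additive. The squared norms of the $d$ successive changes leading from $\zeta$ to $T\zeta$ sum to $b^2:=\|\zeta\|^2-\|T\zeta\|^2$. Hence $\|\Pi_jT\zeta\|\le\sqrt d\,b$ for each $j$. Expanding $T\zeta$ into its components gives $\|T\zeta\|^2\le Cb\|T\zeta\|$. So $T$ is a strict contraction on additive functions.

Moreover, $(\mathrm{Id}-\Pi_j)\zeta=Q_j\zeta-\Pi_jQ_j\zeta$ and $\|\Pi_jQ_j\zeta\|_\infty\le C\|\zeta\|_1$. Thus $T$ maps additive functions boundedly from $L_1$ to $L_\infty$, and its powers decay geometrically in $L_q$. Iterating $\zeta_s=(\mathrm{Id}-\Pi_{j(s)})\zeta_{s-1}+\Pi_{j(s)}\zeta_s$ yields, for some $\rho_0<1$,
$$\|\zeta_s\|_q\le C\rho_0^s\|\zeta_0\|_q+C\sum_{i=1}^s\rho_0^{s-i}(e+\lambda_0\|\zeta_i\|_q).$$
For $\rho\in(\rho_0,1)$, the number $M_s=\max_{i\le s}\|\zeta_i\|_q/(\rho^i\|\zeta_0\|_q+e)$ therefore satisfies $M_s\le C+C\lambda_0M_s$. Take $\lambda_0$ small.

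(ii) Apply the Riesz theorem to $u\mapsto\sum_j\int\psi_ju_jp_j$ on the closed subspace of $L_2(p)$ formed by sums $u=\sum_ju_j$ with $\int u_jp_j=0$. This gives existence, uniqueness and $\|\beta\|_2\le C\max_k\|\psi_k\|_2$. The $j$th constant is $-\int\psi_jp_j/\int p_j$. The last bound follows from $\beta_j=\Pi_j\beta-\sum_{k\ne j}\Pi_j\beta_k$. ∎

**Lemma 4.2.** *For either method there are nonrandom functions $b_k(x_k)=a_k(x_k)+O(h^2)$ and constants $c_{n,j}=O(h^2)$ such that $b^{(j)}=c_{n,j}+\sum_kb_k$ satisfies $S_j(\cdot\,;b^{(j)})=O(h^3)$. The functions $b^l_{n,j}=b_j-\int b_jw_j$ have the expansions stated in Theorem 2.2.*

*Proof.* Since $G(0,\cdot)=0$, differentiation gives
$$\frac{\mu_2}2\frac{\partial^2}{\partial z_k^2}G(m(x)-m(z),z)\Big|_{z=x}=-p(x)q_k(x).$$
Let $a=\sum_ka_k$ and $\psi_{n,j}=-S_j(\cdot\,;a)/(\kappa_jp_j)$. We claim that $\psi_{n,j}=O(h^2)$ everywhere and that $\psi_{n,j}=\psi_j^l+o(h^2)$ in the interior.

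For BF, Taylor expansion gives $S_j(\cdot\,;0)=-\kappa_jp_ja_j+O(h^2)$ everywhere. In the interior it gives $S_j(\cdot\,;0)=-h_j^2p_j\Pi_jq_j+o(h^2)$. The claim follows from (4.3) and $\|a_k\|_1=O(h^2)$.

For SBF, expand $\int\mathbf K(x,z)G(m(x)-m(z)+a(x),z)\,dz$. Its first-order term vanishes by the definition of $a$, so it is $O(h^2)$. If all coordinates of $x$ are interior, it equals $-p\sum_kh_k^2q_k+o(h^2)$. Integration over $x_{-j}$ proves the claim.

Apply Lemma 4.1(ii) to the $\psi_{n,j}$, obtaining $\beta_n$ and constants with $\Pi_j\beta_n+c_{n,j}=\psi_{n,j}$. Put $b_k=a_k+\beta_{n,k}$. Then (4.3), with $u'=a$, gives $S_j(\cdot\,;b^{(j)})=O(h^3)$. Finally, $\|\psi_{n,j}-\psi^l_j\|_2=o(h^2)$. Applying Lemma 4.1(ii) to these differences shows that $\beta_{n,j}-\beta_j^l=o(h^2)$, both in the interior and in $L_2$, when $\int\beta^l_jp_j=0$. ∎

**Lemma 4.3.** *Let a class of functions of $(X,Y)$ be bounded by $C/h$ and covered by $e^H$ brackets of $L_1(P)$-width $1/n$, where $H\ge\log n$. With probability at least $1-4n^{-2}$, every member $f$ satisfies*
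$$|(P_n-P)f|\le C\{P|f|\,H/(nh)\}^{1/2}+CH/(nh).$$

*Proof.* Truncate the bracket endpoints at $\pm C/h$, so that they satisfy $Pf^2\le Ch^{-1}P|f|$. Apply Bernstein's inequality to each endpoint with failure probability $2e^{-3H}$. Passing from an endpoint to a member of its bracket costs at most $1/n$. ∎

We construct brackets by splitting bounded parameters into intervals of length $n^{-C}$, with $C$ large. An unrestricted level $y$ in an indicator $I(Z\le y)$, with $Z$ continuously distributed, is split into intervals of $Z$-probability $n^{-C}$. Each such parameter contributes $O(\log n)$ to $H$. In particular, w.h.p. $\inf_xP_nK_j(x,X_j)>0$, so all updates are well defined.

The next lemma is deterministic. It adapts the descent and cost-to-go estimates used for block coordinate descent by Beck and Tetruashvili (2013) and Hong, Wang, Razaviyayn and Luo (2017).

**Lemma 4.4.** *Let $\eta=\eta_n\to0$, and let $u_0,\dots,u_{\bar s}$ be the first errors of a run. Suppose that one of the following holds.*

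*(a) The method is SBF, and $|\hat S_j(\cdot\,;u)-D_j(\cdot\,;u)|\le\eta$ for all $j$ and all integrable additive $u$.*

*(b) $\|u_0\|_\infty$ is bounded by a constant, and $|D_{j(s)}(\cdot\,;u_s)|\le\eta$ for $1\le s\le\bar s$.*

*Then, with $s_0=C(1+\|u_0\|_1)$ and constants independent of $\bar s$,*
$$\|u_s\|_\infty\le C(\|u_0\|_\infty+\sqrt\eta)\quad(s\le\bar s),\qquad\|u_s\|_\infty\le C(\rho^{s-s_0}+\sqrt\eta)\quad(s_0\le s\le\bar s).$$

*Proof.* By (4.1), $|D_{j(s)}(\cdot\,;u_s)|\le\eta$ in case (a) too. As a function of $e$, $\Psi$ is nondecreasing, vanishes at zero, and satisfies $|\Psi(e,x)|\ge c\min(|e|,1)$. Let $M$ bound both $|\Psi|$ and its Lipschitz constant in $e$. Define
$$L(u)=\int\int_0^{u(x)}\Psi(e,x)\,de\,dx.$$
Then $L(u)\asymp\int\min(|u|,u^2)$, so $\|u\|_1\le C(L(u)+L(u)^{1/2})$. Let $u$ and $u^+$ be the errors at the beginning and end of a cycle.

*Step 1: size of an update.* Let $U$ depend only on $x_{-j}$, and let $\theta>0$. The set $\{U<-\theta/2\}$ has measure at most $2\|U\|_1/\theta$. On it, $\Psi(\theta+U,x)\ge-M\min(|U|,1)$. Off it, $\Psi(\theta+U,x)\ge c\min(\theta,1)$. Hence
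$$D_j(x_j;U+\theta)\ge\min(\theta,1)(c-C\|U\|_1/\theta).$$
A symmetric bound holds for $\theta<0$. Writing $u_s=Q_ju_{s-1}+v(x_j)$, we conclude that $\|v\|_\infty\le C(\|u_{s-1}\|_1+\eta)$. Therefore
$$\|u^+\|_\infty\le C(\|u\|_1+\eta),\tag{4.4}$$
and within the cycle $\|u_s\|_q\le C(\|u\|_q+\eta)$ for $q=1,\infty$.

*Step 2: remaining loss.* For $j=j(s)$, let $\chi_s=|D_j(\cdot\,;u_s)-D_j(\cdot\,;u_{s-1})|$. Since $u_s-u_{s-1}$ depends only on $x_j$, monotonicity gives
$$\chi_s=\int|\Psi(u_s,x)-\Psi(u_{s-1},x)|\,dx_{-j}.$$
Let $\Gamma$ be the sum of $\|\chi_s\|_1$ over the cycle. Then $\|D_k(\cdot\,;u^+)\|_1\le\Gamma+\eta$ for every $k$. Expanding $u^+$ into components,
$$L(u^+)\le\int\Psi(u^+,x)u^+\,dx\le C(\Gamma+\eta)\|u^+\|_\infty.\tag{4.5}$$

*Step 3: descent.* In case (b), put $V=L$. In case (a), let $V(u)$ be (2.3) at $m+u$ minus its value at $m$. For any additive $u'$ and any function $w$ of $x_j$,
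$$V(u'+w)-V(u')=\int\int_0^{w(x_j)}\hat S_j(x_j;u'+\theta)\,d\theta\,dx_j\tag{4.6}$$
in case (a). The same formula holds for $L$ with $D_j$. Adding one component at a time gives
$$|V(u')-L(u')|\le C\eta\|u'\|_1\le C\eta(1+L(u')).\tag{4.7}$$

Take $u'=u_s$ and $w=u_{s-1}-u_s$ in (4.6), and suppose $w(x_j)>0$; the other sign is symmetric. We have $\chi_s\le\min(Mw,2M)$. For $w-\chi_s/M\le\theta\le w$, the integrand is at least $\chi_s-M(w-\theta)-2\eta$. On the rest of $[0,w]$ it is nonnegative in case (a), and at least $-\eta$ in case (b). Integrating and summing over the cycle,
$$V(u)-V(u^+)\ge c\Gamma^2-C\eta B,\tag{4.8}$$
where $B=1$ in case (a) and $B=1+\|u\|_1$ in case (b).

*Step 4: recursion.* By (4.7), there is $C_1$ such that $\Lambda=V+C_1\eta$ satisfies
$$L/2+\eta\le\Lambda\le2L+2C_1\eta.$$
We claim that
$$\Lambda(u^+)\le\Lambda(u)-c\min(1,\Lambda(u))+C\eta B.\tag{4.9}$$
This is immediate if $\Lambda(u^+)\le\max(\Lambda(u)/2,4C_1\eta)$. Otherwise $L(u^+)\ge\Lambda(u)/8$. By (4.4), $\|u^+\|_\infty\le C(\Lambda(u)+\Lambda(u)^{1/2})$. So (4.5) gives $\Gamma+\eta\ge c\min(1,\Lambda(u)^{1/2})$, and (4.8) implies (4.9).

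Induction in (4.9) shows that $\Lambda\le\max(\Lambda(u_0),C\eta)$ at the end of every cycle, and that $B$ stays bounded. While $\Lambda>1$, it decreases by a fixed amount per cycle. Afterwards it decreases geometrically to $O(\eta)$. Since $\Lambda(u_0)\le C\min(\|u_0\|_1,\|u_0\|_\infty^2)+C\eta$, Step 1 completes the proof. ∎

### 4.2. Proof of Proposition 2.1 for smooth backfitting

**Lemma 4.5.** *Let $\gamma_1=n^{-3/5}\log n$. For SBF, w.h.p., for all $j$ and all integrable additive $u,u'$,*
$$|\nu_j(\cdot\,;u)|\le C\sqrt{\gamma_1},\qquad|\nu_j(\cdot\,;u)-\nu_j(\cdot\,;u')|\le C(\gamma_1[u-u']_j)^{1/2}+C\gamma_1.$$

*Proof.* We write the integral in the score as an average over shifted lattices, a device familiar from numerical integration (Cranley and Patterson, 1976). For $\omega\in[0,1]^{d-1}$ and $\mathbf k\in\{0,\dots,N^2-1\}^{d-1}$, let $x^{\mathbf k,\omega}$ have $j$th coordinate $x_j$ and remaining coordinates $(\mathbf k+\omega)/N^2$. For an array $\vartheta(\mathbf k)$ that is additive in the coordinates of $\mathbf k$, put
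$$f_{x_j,\omega,\vartheta}=N^{-2(d-1)}\sum_{\mathbf k}\mathbf K(x^{\mathbf k,\omega},X)\{I(Y\le\vartheta(\mathbf k))-\alpha\}.$$
With $\vartheta_\omega(\mathbf k)=(m+u)(x^{\mathbf k,\omega})$, we have the exact identity
$$\hat S_j(x_j;u)=\int P_nf_{x_j,\omega,\vartheta_\omega}\,d\omega.$$
For each $X$, only boundedly many summands are nonzero. Hence $|f|\le C/h$. Also $P|f|\le C$, and
$$P|f_{x_j,\omega,\vartheta}-f_{x_j,\omega,\vartheta'}|\le CN^{-2(d-1)}\sum_{\mathbf k}|\vartheta(\mathbf k)-\vartheta'(\mathbf k)|.$$

The additive arrays form a space of dimension at most $dN^2$. Cut the line at points $y_i$ into intervals of $Y$-probability $n^{-C}$. The polynomially many hyperplanes $\vartheta(\mathbf k)=y_i$ divide this space into at most $\exp(CN^2\log n)$ pieces. On each piece, every $\vartheta(\mathbf k)$ stays in one interval.

After discretizing $(x_j,\omega)$, Lemma 4.3 applies to the functions $f$ and to their differences, with $H=CN^2\log n$. Here $H/(nh)\le C\gamma_1$. Integrate over $\omega$ and use Jensen's inequality. ∎

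By Lemma 4.5 and (4.2), condition (a) of Lemma 4.4 holds w.h.p. with $\eta=Ch$. This proves Proposition 2.1 for SBF.

### 4.3. Proof of Proposition 2.1 for ordinary backfitting

In this subsection $x$ denotes a value of $x_j$. Partition $[0,1]$ into $N^2$ equal *windows*, $N^4$ equal *blocks* and $N^5$ equal *cells*. The partitions are nested. Windows have length of order $h$, blocks have length of order $\sigma$, and cells have length $\ell=N^{-5}\asymp n^{-1/2}$. A *window function* is a function that is constant on each window.

Let $\mathcal B$ be the finite nonrandom family consisting of:

- the bracket endpoints in (A5), with $m_k$ subtracted, for each $k$;
- all functions that are constant on cells and take values in $n^{-1}\mathbb Z\cap[-n,n]$;
- these step functions with $b_k$ added, for each $k$.

Then $\log|\mathcal B|\le Cn\gamma$. Define the *roughness* of a univariate function by
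$$\Omega(v)=\inf\{\|\overline v-\underline v\|_1:\ \underline v\le v\le\overline v,\ \ \underline v,\overline v\in\mathcal B+\mathbb R\}.$$
It is unchanged by adding constants. For an additive function, $\Omega$ is the sum over its components. If $\|v\|_\infty\le n-1$, then
$$\Omega(v)\le\ell\sum_{\text{cells }J'}\operatorname{osc}_{J'}v+2/n.\tag{4.10}$$

For an additive function $U$ of $x_{-j}$, put
$$\hat F(x,y;U)=P_n\,K_j(x,X_j)\{I(\varepsilon+m_j(X_j)\le y+U(X_{-j}))-\alpha\},$$
so that $\hat S_j(x;U+\theta)=\hat F(x,m_j(x)+\theta;U)$. Let $F$ be its population version, and set
$$Z_0=\hat F-F,\qquad Z_1=h\,\partial_x(\hat F-F).$$

**Lemma 4.6.** *W.h.p. the following holds for all $j$, all $0<\lambda\le1$, and all $U,U'$. There is a window function $E\ge0$ with $\|E\|_1\le C\gamma/\lambda$ such that, for $i=0,1$ and all $x,y,y'$,*
$$|Z_i(x,y;U)-Z_i(x,y';U')|\le C\{\Omega(U)+\Omega(U')\}+\lambda\|y+U-y'-U'\|_1+E(x).$$

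*Proof.* Define $Z_2$ like $Z_0$, but with the kernel $k(x,z)=h^{-1}I(\operatorname{dist}(z,W)\le C_Kh_j)$, where $W$ is the window containing $x$. A constant multiple of $k$ dominates $K_j$ and $h|\partial_xK_j|$.

First let the components of $U,U'$ lie in $\mathcal B+\mathbb R$. Their constants can be absorbed into $y,y'$. For each window $W$, choose $x_W\in W$, levels $y_W,y'_W$, an index $i_W\in\{0,1,2\}$ and a sign $s_W\in\{-1,0,1\}$. The sum
$$\sum_Ws_W\{Z_{i_W}(x_W,y_W;U)-Z_{i_W}(x_W,y_W';U')\}$$
has the form $(P_n-P)f$. Bounded overlap of the kernels gives $|f|\le C/h$. With $d_W=\|y_W+U-y'_W-U'\|_1$, we have $P|f|\le C\sum_W|s_W|d_W$.

Lemma 4.3 applies with $H=Cn\gamma$, which dominates $\log|\mathcal B|+N^2\log n$. It bounds the sum by
$$C\Big(\frac\gamma h\sum_W|s_W|d_W\Big)^{1/2}+\frac{C\gamma}h\le\lambda\sum_W|s_W|d_W+\frac{C\gamma}{\lambda h}.$$
On $W$, define $E$ as the supremum, over $x\in W$, $y,y'$ and $i$, of the positive part of
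$$|Z_i(x,y;U)-Z_i(x,y';U')|-\lambda\|y+U-y'-U'\|_1.$$
Maximizing separately in each window shows that the values of $E$ sum to at most $C\gamma/(\lambda h)$. This proves the assertion for such $U,U'$, including $i=2$.

For general $U$, choose $\underline U\le U\le\overline U$ of the preceding type with $\|\overline U-\underline U\|_1\le\Omega(U)+\gamma$. Monotonicity of the indicators gives
$$|Z_i(x,y;U)-Z_i(x,y;\underline U)|\le C\|\overline U-\underline U\|_1+C|Z_2(x,y;\overline U)-Z_2(x,y;\underline U)|.$$
Do the same for $U'$. Then apply the first case to $(\overline U,\underline U)$, $(\overline U',\underline U')$ and $(\underline U,\underline U')$, and add the bounds. ∎

Fix $R,c_1>0$. An *input* is an additive function $U$ of $x_{-j}$ with $\int U=0$, $\|U\|_\infty\le R$ and
$$\partial_\theta S_j^0(x;U+\theta)\ge c_1\quad\text{for all }x\text{ and all }\theta\in[-\sup U-c_1,\,-\inf U+c_1].\tag{4.11}$$
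An *output* is a function $v(x)$ such that $U+v$ satisfies (4.1).

For an input, $\theta\mapsto S_j^0(x;U+\theta)$ has a unique zero $v^0(x)$, which lies in $[-\sup U,-\inf U]$. Whenever the right side is less than $c_1$,
$$|\theta-v^0(x)|\le|S_j^0(x;U+\theta)|/c_1.\tag{4.12}$$
By (A2) and the implicit function theorem, the first two derivatives of $v^0$ are bounded by a constant $R'$, however rough $U$ is.

Let $\mathcal F$ be the class of mean-zero $C^2$ functions whose first two derivatives are bounded by $R'$. Let $\Delta(v)$ be the $L_1$-distance from $v-\int v$ to $\mathcal F$. For additive functions, sum $\Delta$ over the components. Put $r=n^{-5/16}$, and note that
$$\sigma n^{5/64}=o(r),\qquad\sqrt{\gamma r}=o(\sigma),\qquad r^{-1/2}=n^{5/32}=o(N^2).$$

**Lemma 4.7.** *There is $c_2\in(0,1]$ such that w.h.p., for all $j$, all inputs with $\delta:=\Omega(U)\le c_2\sigma$, and all their outputs:*

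*(i) $|D_j(\cdot\,;U+v)|\le n^{-1/7}$;*

*(ii) $\Delta(v)\le C\sqrt{\gamma\Delta(U)}+o(r)$;*

*(iii) $\Omega(v)\le C(\delta+\gamma)$;*

*(iv) if $\Delta(U)\le r$, then $\Omega(v)\le\delta/(2d)+C\gamma$.*

*Proof.* Choose an $r$-net $\mathcal N$, containing zero, in the set of sums $\sum_{k\ne j}\varphi_k(x_k)$ with $\varphi_k\in\mathcal F$. A bounded $C^2$ ball on an interval has sup-norm entropy $O(r^{-1/2})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). So we may take $\log|\mathcal N|\le Cn^{5/32}$. Members of $\mathcal N$ have roughness $O(\ell)$.

Lemma 4.3 gives, w.h.p., for all $U_0\in\mathcal N$, all $y$, and all $x,x'$ in a common block,
$$|Z_i(x,y;U_0)|\le C\sigma n^{5/64},\qquad|Z_1(x,y;U_0)-Z_1(x',y;U_0)|\le Ch\sigma n^{5/64}=o(\sigma).\tag{4.13}$$
For the second bound, apply the lemma to the kernel $\partial_xK_j(x,\cdot)-\partial_xK_j(x',\cdot)$, which is $O(\sigma h^{-3})=O(1/h)$.

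Combining (4.13) with Lemma 4.6 for the pair $(U,U_0)$, we get
$$\sup_y|Z_i(x,y;U)|\le o(r)+\lambda\|U-U_0\|_1+E(x),\qquad i=0,1,\tag{4.14}$$
with $\|E\|_1\le C\gamma/\lambda$ and hence $\|E\|_\infty\le C\gamma/(\lambda h)$.

*Step 1: proof of (i) and (ii).* By (4.1), $|S_j(x;U+v)|\le\sup_y|Z_0(x,y;U)|$. Take $U_0=0$ and $\lambda=\sqrt{\gamma/h}$ in (4.14). The resulting bound is $C\sqrt{\gamma/h}=o(n^{-1/7})$, so (4.2) gives (i). By (4.12), also $\|v-v^0\|_\infty\le Cn^{-1/7}$.

Next choose $U_0\in\mathcal N$ with $\|U-U_0\|_1\le\bar r:=\Delta(U)+r$, and take $\lambda=\sqrt{\gamma/\bar r}$. In the interior, (4.12) gives
$$|v(x)-v^0(x)|\le o(r)+C\sqrt{\gamma\bar r}+CE(x),\qquad\|E\|_1\le C\sqrt{\gamma\bar r}.\tag{4.15}$$
Outside the interior there is an extra term $Ch$, on a set of measure $O(h)$. Integration proves (ii).

*Step 2: oscillation of the output.* We have $|\partial_xF|\le C/h$ everywhere. In the interior,
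$$F(x,y;U)=\iint K(w)\,G\big(y-m_j(x-h_jw)+U(z_{-j}),(x-h_jw,z_{-j})\big)\,dw\,dz_{-j}.$$
There $\partial_xF$ is bounded, and it is Lipschitz in $x$, in $y$, and in $U$ for the $L_1$-norm. Use (4.14) with $i=1$, $U_0=0$ and $\lambda=\sqrt\gamma=o(h)$. This gives a window function $B$ with
$$\sup_y|\partial_x\hat F(x,y;U)|\le B(x),\qquad\|B\|_1\le C.$$

Put $g=m_j+v$. Let $J'$ be a cell or a block, let $x,x'\in J'$, and suppose that $g(x')<y<g(x)$. By (4.1), $\hat F(x,y;U)\le0\le\hat F(x',g(x');U)$. Therefore
$$\hat F(x,y;U)-\hat F(x,g(x');U)\le|J'|B(x).$$
The levels involved are within $o(1)$ of $m_j(x)+v^0(x)$. Since $\partial_yF=\kappa_j\partial_\theta S_j^0+O(h)$, condition (4.11) gives $\partial_yF\ge c$ between them.

Apply Lemma 4.6 with $U'=U$ and a small constant $\lambda\le c/2$. We obtain a window function $E'$ with $\|E'\|_1\le C\gamma$ such that
$$\operatorname{osc}_{J'}g\le C\{\delta+E'(x)+|J'|B(x)\},\qquad x\in J'.\tag{4.16}$$
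Summing over cells and using (4.10) proves (iii).

*Step 3: the derivative of the score is rarely small.* Let $J$ be a block contained in the interior, with center $x_J$. For $U_0\in\mathcal N$, fix a zero $\theta_J$ of $S_j^0(x_J;U_0+\theta)$, and put
$$y_J=m_j(x_J)+\theta_J,\qquad\Xi_J=h\,\partial_x\hat F(x_J,y_J;U_0).$$
The level $y_J$ is nonrandom. Fix $c_3>0$. We claim that w.h.p., for every $U_0\in\mathcal N$,
$$\text{the interior blocks with }|\Xi_J|\le c_3\sigma\text{ have total length at most }Cc_3,\tag{4.17}$$
where $C$ does not depend on $c_3$.

Condition on $X_j^1,\dots,X_j^n$. Up to a shift, $\Xi_J$ is then a weighted sum of independent Bernoulli variables. The weights $n^{-1}h\,\partial_xK_j(x_J,X_j^i)$ are $O(\sigma^2)$. By the choice of $\theta_J$, the variables with nonzero weight have success probability $\alpha+O(h)$.

Apply Lemma 4.3 to $h^3\{\partial_xK_j(x_J,X_j)\}^2$, and use $\int(K')^2>0$. On an event determined by the $X_j^i$, with probability tending to one, the squared weights sum to at least $c\sigma^2$ for all $J$. On this event the Berry–Esseen inequality bounds the Kolmogorov distance from $\Xi_J$ to a normal law by $C\sigma^2/\sigma$. That normal law has variance at least $c\sigma^2$. Hence the conditional probability of $|\Xi_J|\le c_3\sigma$ is at most $C(c_3+\sigma)$.

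The total length in (4.17) is an average of $N^2$ variables in $[0,1]$, one for each window. Each depends only on observations with $X_j^i$ within $Ch$ of its window. The variables thus split into boundedly many conditionally independent families. By Hoeffding's inequality, (4.17) fails for a given $U_0$ with probability at most $C\exp(-cc_3^2N^2)$. Since $\log|\mathcal N|=o(N^2)$, a union bound proves the claim.

*Step 4: the output is monotone on most blocks.* Assume $\Delta(U)\le r$, and take $U_0,\lambda,E$ as in (4.15). Then
$$\lambda\asymp\sqrt{\gamma/r}\ge h,\qquad\lambda r=o(\sigma),\qquad\|E\|_1=o(\sigma).$$
Since $|S_j^0(x_J;U+\theta_J)|\le Cr$, (4.12) gives $|\theta_J-v^0(x_J)|\le Cr$. So for $x\in J$ and $y\in[\inf_Jg,\sup_Jg]$, (4.15) yields $|y-y_J|\le C(r+E(x))$.

We compare $h\,\partial_x\hat F=h\,\partial_xF+Z_1$ at $(x,y;U)$ and at $(x_J,y_J;U_0)$. The Lipschitz bounds of Step 2, Lemma 4.6 and (4.13) give
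$$\begin{aligned}|h\,\partial_x\hat F(x,y;U)-\Xi_J|&\le Ch(\sigma+|y-y_J|+r)+C(\delta+\ell)\\&\quad+\lambda(|y-y_J|+2r)+E(x)+o(\sigma)\\&\le C_2\{\delta+E(x)\}+o(\sigma).\end{aligned}$$
The constant $C_2$ does not depend on $c_2$ or $c_3$. Take $c_2\le c_3/(3C_2)$.

Call a block $J$ *good* if it lies in the interior, $|\Xi_J|>c_3\sigma$, and $C_2E\le c_3\sigma/3$ on $J$. By (4.17) and Markov's inequality, the other blocks have total length at most $Cc_3+o(1)$.

On a good block, $\partial_x\hat F(x,y;U)$ has the strict sign of $\Xi_J$ for all the $x,y$ considered. Suppose this sign is positive. If $x<x'$ in $J$ and $g(x)<y<g(x')$, then (4.1) gives $\hat F(x,y;U)\ge0\ge\hat F(x',y;U)$, a contradiction. So $g$ is nonincreasing on $J$. If the sign is negative, $g$ is nondecreasing on $J$.

*Step 5: proof of (iv).* In a good block, the oscillations over its cells sum to at most the oscillation over the block. By (4.16) for blocks, the good blocks contribute at most
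$$C\ell N^4(\delta+\gamma+N^{-4})\le C\ell$$
to $\ell\sum_{\text{cells}}\operatorname{osc}g$. By (4.16) for cells, the other blocks contribute at most $C(c_3+o(1))\delta+C\gamma$. Choose $c_3$ so small that the coefficient of $\delta$ is below $1/(2d)$, and then choose $c_2$ as in Step 4. Since $m_j$ is Lipschitz, (4.10) gives (iv). ∎

We now apply Lemma 4.7 along a run, with $U=Q_ju_{s-1}$ at step $s$. As long as (i) has held at all earlier steps, Lemma 4.4(b) applies with $\eta=n^{-1/7}$. It provides a constant $R$ that bounds $\|U\|_\infty$. Choose $e_0>0$ such that $f_{\varepsilon,X}(e,\cdot)\ge c$ for $|e|\le e_0$. The same lemma provides $s_1$, independent of $n$, such that $\|U\|_\infty\le e_0/4$ for $s>s_1$. Neither $R$ nor $s_1$ depends on $c_1$.

We next choose $c_1$. Under the first alternative in (A6), (4.11) follows from positivity and compactness.

Under the second alternative, suppose that $U$ oscillates by at most $e_0/2$ on cubes of side $\iota$. Moving across its domain in steps of size $\iota$ shows the following. For each $\theta$ within $e_0/8$ of $[-\sup U,-\inf U]$, there is a point with $|\theta+U|\le e_0/2$. Hence $|\theta+U|\le e_0$ on a cube of side $\iota$, and (4.11) holds with the constant $\min(e_0/8,c\,\iota^{d-1})$.

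Such an $\iota$, independent of $n$ and of the run, exists at the first step by (A6). If it exists at step $s$, then (i) and (4.12) give
$$|v(x)-v(x')|\le C_s(|x-x'|+n^{-1/7}),$$
where $C_s$ depends only on that $\iota$ and on the model. So an $\iota$ exists at step $s+1$ as well. For $s>s_1$ we may take $\iota=1$. Let $c_1$ be the smallest of the finitely many nonrandom constants obtained in this way.

It remains to keep the roughness below $c_2\sigma$, and we do this in the same induction. The starting errors have roughness $o(\sigma)$ by (A5). By (iii), this persists during the first two cycles. By (ii), the outputs satisfy $\Delta(v)\le C\sqrt\gamma$ in the first cycle, and
$$\Delta(v)\le C\gamma^{3/4}+o(r)=o(r)$$
in all later cycles. Thus (iv) applies from the third cycle on. If $\delta_t$ is the largest roughness of a component after $t$ cycles, then
$$\delta_{t+1}\le\delta_t/2+C\gamma,\qquad t\ge2.$$

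The hypotheses of Lemma 4.7 therefore hold at every step. Lemma 4.4(b) now proves Proposition 2.1 for BF. We have also shown that
$$\Omega(Q_ju_s)\le C\gamma\qquad\text{for all }j\text{ and all }s\ge C\log n.\tag{4.18}$$

### 4.4. Proof of Theorem 2.2

We first record that, for either method, w.h.p.,
$$\|\xi_j\|_\infty+h\|\xi_j'\|_\infty\le C\sigma\sqrt{\log n},\qquad\|\Pi_j\xi_k\|_\infty+\Big|\int\xi_jw_j\Big|\le C\gamma\quad(k\ne j),\tag{4.19}$$
$$\sup_{|\theta|\le2h}\|\nu_j(\cdot\,;b^{(j)}+\theta)+\kappa_jp_j\xi_j\|_\infty\le C\gamma.\tag{4.20}$$

The first bound follows from Lemma 4.3 with $H=C\log n$. The quantities $\Pi_j\xi_k(x_j)$ and $\int\xi_jw_j$ are averages of bounded centered variables, and the former variables are Lipschitz in $x_j$. Hoeffding's inequality on a grid gives the second bound.

The expression in (4.20) is $(P_n-P)f$ with $|f|\le K_j(x_j,X_j)I(|\varepsilon|\le Ch)$, so $P|f|\le Ch$. These functions are indexed by $x_j$ and by the level $m_j(x_j)+b_j(x_j)+\theta$. Lemma 4.3 again applies with $H=C\log n$.

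Let $\xi=\sum_k\xi_k$ and $u^{*j}=b^{(j)}+\xi$. The sequence $\zeta_s=u_s-u^{*j(s)}$ is cyclic. It suffices to prove that
$$\|\zeta_s\|_\infty\le C\gamma\log n\qquad\text{for }s\ge C(A+\log n).\tag{4.21}$$
Indeed, normalizing the components and using (4.19) then gives (2.5). Lemma 4.2 supplies the bias expansions. Lyapunov's theorem applied to $\xi_j(x_j)$ gives the normal limit, because $\sqrt{nh_j}\,\gamma\log n\to0$.

By Sections 4.2 and 4.3, we may discard $C(A+\log n)$ cycles. Afterwards $\|u_s\|_\infty=o(1)$ at every step, and for BF (4.18) holds as well.

**Smooth backfitting.** Lemma 4.2, (4.3) and (4.19) give $S_j(\cdot\,;u^{*j})=\kappa_jp_j\xi_j+O(\gamma)$. Since $(\gamma_1\|\xi\|_\infty)^{1/2}\le C\gamma$, Lemma 4.5 and (4.20) give $\nu_j(\cdot\,;u^{*j})=-\kappa_jp_j\xi_j+O(\gamma)$. Hence $\hat S_j(\cdot\,;u^{*j})=O(\gamma)$.

Compare the scores at $u_s-\theta$ and at $u^{*j}$, using (4.3) and Lemma 4.5. Apply (4.1), once with $\theta=0$ and once with $\theta\downarrow0$. For $j=j(s)$ this gives
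$$\|\Pi_j\zeta_s\|_\infty\le C\gamma+o(1)\|\zeta_s\|_\infty+C(\gamma_1\|\zeta_s\|_\infty)^{1/2}\le C\gamma+\lambda_0\|\zeta_s\|_\infty.$$
Lemma 4.1(i) yields (4.21).

**Ordinary backfitting.** We first show that w.h.p.
$$\hat S_j(x;u^{*j}+E+\theta)=\kappa_j(x)p_j(x)\theta+O(\gamma\log n+\|E\|_1+h|\theta|),\tag{4.22}$$
uniformly over $x$, over $|\theta|\le h$, and over sums $E=\sum_{k\ne j}E_k(x_k)$ of window functions with $\|E_k\|_1\le\sigma$.

Such sums satisfy $\|E\|_\infty\le Ch$. By Lemma 4.2, (4.3) and (4.19), the population score equals $\kappa_jp_j(\xi_j+\theta)$ up to the stated error. So we must show that the empirical part is $-\kappa_jp_j\xi_j+O(\gamma\log n)$.

As in LMP, we use chaining. Approximate each $\xi_k$ by its midpoint values on $2^iN^2$ equal intervals. Let $\xi^{(i)}$ be the sum of these approximations over $k\ne j$. By (4.19),
$$\Big\|\xi^{(i)}-\sum_{k\ne j}\xi_k\Big\|_\infty\le C2^{-i}\sigma\sqrt{\log n}.$$
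Choose $i_*$ with $N\le2^{i_*}<2N$, and consider the chain
$$0,\quad E+\xi^{(0)},\quad E+\xi^{(1)},\quad\dots,\quad E+\xi^{(i_*)},$$
with each member added to $b^{(j)}+\theta'$, where $|\theta'|\le2h$.

The link ending at $E+\xi^{(i)}$ joins two bounded additive step functions on $2^iN^2$ intervals. Apply Lemma 4.3 to all such pairs, with $H=C2^iN^2\log n$. For this link, $P|f|\le C2^{-i}\sigma\sqrt{\log n}$. It therefore changes $\nu_j$ by at most
$$Cn^{-1/2}(\log n)^{3/4}+C2^in^{-3/5}\log n\le C\gamma.$$
There are $O(\log n)$ links, and (4.20) controls the start of the chain. The final approximation error is $O(\gamma)$ in sup-norm. It is absorbed by taking $\theta'=\theta+\xi_j(x)\pm C\gamma$, since $\hat S_j$ is monotone and $S_j$ is Lipschitz. This proves (4.22).

Now let $j=j(s)$. By (4.19) and the definition of $\mathcal B$, we have $\Omega(Q_ju^{*j})\le C\gamma$. Apply Lemma 4.6 to $Q_ju_s$ and $Q_ju^{*j}$ with a small constant $\lambda$, using (4.18). Combine it with (4.1), (4.3), and (4.22) at $E=0$, $\theta=0$. We obtain window functions $E_s$ with $\|E_s\|_1\le C\gamma$ such that
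$$|\Pi_j\zeta_s|\le C\gamma\log n+\min(\lambda_0,1/2)[\zeta_s]_j+E_s.\tag{4.23}$$
Integrate and apply Lemma 4.1(i) with $q=1$. After $C\log n$ further cycles, $\|\zeta_s\|_1\le C\gamma\log n$ at every step.

It remains to pass to the sup-norm. Write $\zeta_s=Q_j\zeta_s+v_s(x_j)$. Then
$$|v_s|\le|\Pi_j\zeta_s|+C\|\zeta_s\|_1,\qquad[\zeta_s]_j\le|v_s|+2\|\zeta_s\|_1.$$
Thus (4.23) gives $|v_s|\le C\gamma\log n+2E_s$. One cycle later, every centered component of $\zeta_s$ is bounded in absolute value by a window function of integral at most $C\gamma\log n$. So $|Q_j\zeta_s|\le E$ for a sum $E$ allowed in (4.22), with $\|E\|_1\le C\gamma\log n$.

Take $\theta_0=C'\gamma\log n$ with $C'$ large. By (4.22), for all $x$,
$$\hat S_j(x;u^{*j}+E-\theta_0)<0<\hat S_j(x;u^{*j}-E+\theta_0).$$
Monotonicity and (4.1) force $|v_s(x)|\le\theta_0$. After one more cycle all components have been updated under this bound, and (4.21) follows. ∎

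### 4.5. Proofs of Corollary 2.3 and Proposition 3.1

We work on the event used above for SBF, on which Lemma 4.4(a) holds with $\eta=Ch$.

*Corollary 2.3.* By (4.7), the criterion $V$ is bounded below and its minimizing sequences are bounded in $L_1$. Apply one cycle to each member of such a sequence. This does not increase $V$, and by (4.4) it makes the sequence bounded in $L_\infty$. The functional $V$ is convex, and by (4.6) it is continuous on additive $L_2$ functions. A weak limit point is therefore a minimizer.

Each component of a minimizer satisfies (2.2) almost everywhere, since otherwise an update would decrease $V$. Changes on null sets do not affect the right side of (2.2). Thus the minimizer has a version that is a fixed point. Any integrable fixed point defines a constant admissible run, and Theorem 2.2 applies to it for $t$ large enough. ∎

*Proposition 3.1.* Every update satisfies $|S_j^0(\cdot\,;u_s)|\le Ch$. Write $u_s=U+v(x_j)$. Given $X_j\in J_\pm$, the other covariate lies in the same interval with probability $0.675$. Since $0.675\,P(\varepsilon\le1)>0.56$, it follows that
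$$-1-\sup_{J_\pm}U\le v(x_j)\le1-\inf_{J_\pm}U\qquad\text{for }x_j\in J_\pm.$$
So the gap between the ranges of $v$ on $J_+$ and on $J_-$ is at least the corresponding gap for $U$, minus 2. The initial gap is $2A_0$. After $2t$ updates it is at least $2A_0-4t$, which proves the first bound.

If $A_0=\sqrt h$, Lemma 4.4 gives $\|u_s\|_\infty\le C\sqrt h$ for all $s$. Taylor expansion of $S_j^0$ then gives $\|\Pi_{j(s)}u_s\|_\infty\le Ch$. Let $\bar u_0=u_0$ and $\bar u_s=(\mathrm{Id}-\Pi_{j(s)})\bar u_{s-1}$. By Lemma 4.1(i), $\|u_s-\bar u_s\|_\infty\le Ch$.

For $k\ne j$, the projection $\Pi_j$ maps $\phi(x_k)$ to $\varrho\,\phi(x_j)$, where $\varrho=\int\phi^2/2\ge0.45$. The second component of $\bar u_{2t}$ is therefore $\sqrt h\,\varrho^{2t}\phi$. Since $\varrho^2>1/5$, the second bound follows. ∎
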